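# Distributed Subgradient Methods under Regularity of the Total Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the constant-stepsize subgradient method of Nedić and Ozdaglar, in which $m$ agents minimize a sum $f$ of convex costs over a time-varying network. Its standard error bounds grow like $(mL)^2$, where $L$ bounds the subgradients of each agent. We obtain bounds for the unmodified method from regularity of $f$ itself. We assume that $f$ has a minimizer, that the weights are doubly stochastic with diagonal and nonzero entries at least $\eta$, and that the network is connected over every $B$ consecutive slots. If the costs are bounded below, $f$ is $G$-Lipschitz, and the agents start at a common point within distance $R$ of a minimizer, then every agent's averaged iterate has error at most $mR^2/(2\alpha k)+O(\alpha G^2mB/\eta)$ after $k$ steps of size $\alpha$. We also treat totals with unbounded subgradients and, with a stepsize chosen for a given horizon, arbitrary real-valued convex costs. Examples on a path show that the resulting dependence on $m$, $B$ and $\eta$ is sharp for this method.

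## 1 Introduction

In a large network, the total cost often varies much more slowly than the sensitivities of the individual agents would suggest. Different agents respond to different resources, so their subgradients point in different directions. An analysis that adds up the lengths of these subgradients treats the agents as if they all acted along one line, and it can overestimate the running time of a distributed method by a power of the network size.

In this paper, we remove this loss for the method of Nedić and Ozdaglar [10]. There are $m$ agents, agent $i$ knows a convex function $f_i:\mathbb R^n\to\mathbb R$, and the goal is to minimize $f=\sum_i f_i$. In each time slot, an agent averages its estimate with those of its current neighbors and takes a subgradient step of size $\alpha$. Proposition 3 of [10] assumes that the individual subgradients are bounded by $L$. It bounds the error of each agent's averaged iterate by $mR^2/(2\alpha k)$ plus an *error level* proportional to $\alpha L^2$, where $R$ is the initial distance to the optimal set. The proportionality factor is exponential in $m$ and $B$.

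We keep this iteration. Throughout, we assume doubly stochastic weights with lower bound $\eta$, connectivity over windows of $B$ slots, and the existence of a minimizer. Our results are as follows.

- Suppose that $f$ is $G$-Lipschitz, the costs are bounded below, and the agents start at a common point. Then the error level is $O(\alpha G^2mB/\eta)$. One can always take $G\le mL$. If each coordinate of $x$ enters at most $s$ of the costs, one can take $G\le L\sqrt{sm}$, which saves a factor $m/s$.
- If the costs are not bounded below, a single further quantity enters, which measures the imbalance of the subgradients at the optimum. With this quantity and an upper limit on the stepsize, we also cover totals whose squared subgradients grow at most linearly with $f-f^*$.
- For arbitrary real-valued convex costs, a common starting point and a stepsize chosen for a sufficiently long horizon, no subgradient bound is needed. For nonnegative costs the error is $O\big(\bar F\sqrt{m^2B/(\eta k)}\big)$, where $\bar F$ bounds $f$ on a ball of radius $3R$ around a minimizer.
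- For even $m\ge4$, $\eta\le1/3$ and $k\ge m^2B/\eta$, the first bound, optimized over $\alpha$, is sharp up to an absolute constant among all constant stepsizes.

The error level of [10] was made polynomial by Nedić, Olshevsky, Ozdaglar and Tsitsiklis [7, 8]. The best estimates that we know come from combining the contraction rate of [8] with the spectral arguments of Duchi *et al.* [2] and Nedić *et al.* [9]. They give the level $O(\alpha(mL)^2mB/\eta)$ for the network average, with an additional logarithm for an individual agent. Our first result replaces $mL$ by $G$ and removes the logarithm. For smooth costs, Koloskova *et al.* [4] give bounds in terms of the largest individual smoothness constant and the gradients at the optimum. Neglia *et al.* [11] and Vogels *et al.* [14] observed that the slowest mode of a network need not govern performance, using respectively the spectral distribution of the gradients and the averaging of stochastic noise. Here such an effect is derived from regularity of $f$, for deterministic subgradients and changing graphs.

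Our work is also related to the literature on other distributed methods. Scaman *et al.* [13] distinguished regularity of the sum from regularity of its terms, and treated the former by a master–worker method on a fixed network. Ye *et al.* [15] obtain global constants for smooth problems by inserting many averaging rounds between gradient steps. That device also applies to subgradient steps, but it changes the iteration and costs a logarithmic factor. The primal-dual methods of [6, 13] and, for time-varying networks, of Kovalev *et al.* [5] have a better dependence on the accuracy than the method studied here, and they use the individual Lipschitz constants. Section 4.2 identifies the range of accuracies in which our guarantee is smaller than that of [5].

Our analysis measures the $m$ subgradients jointly, in a norm that is small when they point in different directions. Convexity bounds this norm in terms of $f$. The little Grothendieck inequality [12] then converts it into a bound on the disagreement of the agents. To our knowledge, this approach and the resulting estimates are new.

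Section 2 describes the model. Section 3 contains the estimates for the transition matrices. Section 4 proves the error bounds and their sharpness, and Section 5 concludes.

**Basic Notation and Notions:**

Vectors are columns, $x'$ is the transpose of $x$, and $\|x\|$ is the Euclidean norm. We write $\|\cdot\|_F$ for the Frobenius norm and $J$ for the $m\times m$ matrix with all entries $1/m$. A *family* is a list $u=(u_1,\dots,u_m)$ of vectors in $\mathbb R^n$. A matrix acts on families by $(Mu)_i=\sum_jM_{ij}u_j$. We use the following norm on families, and its dual:

$$N(u)=\max_{\|v\|\le1}\sum_{i=1}^m|u_i'v|,\qquad N_*(z)=\max_{N(u)\le1}\sum_{i=1}^mu_i'z_i .$$

The definitions give

$$\Big\|\sum_iu_i\Big\|\le N(u)\le\sum_i\|u_i\|,\qquad \max_i\|z_i\|\le N_*(z).\tag{1}$$

For example, $N(u)=\sqrt m$ for an orthonormal family.

The *factorization norm* $\gamma(M)$ is the infimum of $\max_i\|p_i\|\cdot\max_j\|q_j\|$ over all vectors $p_i,q_j$, of any finite dimension, such that $M_{ij}=p_i'q_j$. It satisfies $\gamma(M)\ge\max_{i,j}|M_{ij}|$.

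## 2 Multi-agent Model

We first state the conditions on communication, and then the optimization problem and the iteration.

### 2.1 Information Exchange Model

Let $m\ge2$. In slot $k$, agent $i$ gives weight $a^i_j(k)$ to the estimate of agent $j$. Let $W(k)$ be the matrix with $(i,j)$ entry $a^i_j(k)$, and let $E_k=\{(j,i)\mid a^i_j(k)>0\}$.

**Assumption 1** *(Doubly Stochastic Weights)* Each $W(k)$ is doubly stochastic and has a positive diagonal. All positive entries are at least $\eta$, where $0<\eta<1$.

**Assumption 2** *(Joint Connectivity)* There is an integer $B\ge1$ such that, for every $k$, the edges $E_k\cup\dots\cup E_{k+B-1}$ form a strongly connected graph on the agents.

The network hypotheses of Proposition 3 in [10] imply both assumptions. We do not require symmetric exchanges.

### 2.2 Optimization Model

The functions $f_i:\mathbb R^n\to\mathbb R$ are convex, and $f^*$ is the optimal value of $f=\sum_if_i$. The method of [10] is

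$$x^i(k+1)=\sum_{j=1}^ma^i_j(k)x^j(k)-\alpha d_i(k),\qquad d_i(k)\in\partial f_i(x^i(k)).\tag{2}$$

The network average and the output of agent $i$ are

$$y(k)=\frac1m\sum_{j=1}^mx^j(k),\qquad \hat x^i(k)=\frac1k\sum_{h=0}^{k-1}x^i(h).$$

**Assumption 3** *(Existence of a Solution)* The function $f$ has a minimizer.

Fix any minimizer $x^*$. Since $\partial f=\sum_i\partial f_i$, we can choose $g_i^*\in\partial f_i(x^*)$ with $\sum_ig_i^*=0$. We call

$$Z=N(g^*)$$

the *imbalance*. The functions

$$D_i(x)=f_i(x)-f_i(x^*)-(g_i^*)'(x-x^*)$$

are convex and nonnegative, they vanish at $x^*$, and their sum is $f-f^*$.

Define the transition matrices $\Phi(k,s)=W(k-1)\cdots W(s)$ for $k>s$, with $\Phi(s,s)=I$. In terms of families, Eq. (2) gives

$$x(k)=\Phi(k,0)x(0)-\alpha\sum_{s=0}^{k-1}\Phi(k,s+1)d(s).\tag{3}$$

## 3 Convergence of the Transition Matrices

The network will enter our estimates only through the numbers

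$$\gamma_l=\sup_{s\ge0}\gamma\big(\Phi(s+l,s)-J\big),\qquad l\ge0 .$$

### 3.1 Basic Properties

The first lemma is a form of the little Grothendieck inequality (see [12]). We include its standard Gaussian proof.

**Lemma 1** For every $m\times m$ matrix $M$ and every family $u$,

$$N_*(Mu)\le\frac\pi2\,\gamma(M)\,N(u).$$

**Proof.** Let $M_{ij}=p_i'q_j$ and $U=\sum_ju_jq_j'$. Choose a matrix $T$ with $\|T\|_F=1$ and $\|U\|_F=\sum_ju_j'Tq_j$. If $\xi$ is a standard Gaussian vector, then

$$\sum_j\|T'u_j\|=\sqrt{\frac\pi2}\;\mathbb E\sum_j|u_j'T\xi|\le\sqrt{\frac\pi2}\,N(u)\,\mathbb E\|T\xi\|\le\sqrt{\frac\pi2}\,N(u).$$

Hence $\|U\|_F\le\sqrt{\pi/2}\,N(u)\max_j\|q_j\|$.

For a family $w$ with $N(w)\le1$, the same argument gives $\|\sum_iw_ip_i'\|_F\le\sqrt{\pi/2}\max_i\|p_i\|$. The Frobenius inner product of $\sum_iw_ip_i'$ and $U$ equals $\sum_iw_i'(Mu)_i$. The result follows from the Cauchy–Schwarz inequality, after taking the infimum over factorizations. ∎

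We next use a known estimate for averaging. For $p\in\mathbb R^m$, let $V(p)=\|p-Jp\|^2$, and let $p_{(1)}\ge\dots\ge p_{(m)}$ be the ordered entries. Multiplication by a doubly stochastic matrix does not increase $V$. Let $p^+$ result from applying to $p$ a sequence of $B$ matrices that satisfy Assumption 1 and whose graphs have a strongly connected union. By [8, Lemmas 4 and 5 of the arXiv version],

$$V(p)-V(p^+)\ge\frac\eta2\sum_{i=1}^{m-1}\big(p_{(i)}-p_{(i+1)}\big)^2,\qquad V(p^+)\le\Big(1-\frac\eta{2m^2}\Big)V(p).\tag{4}$$

For stochastic vectors, an argument of Nash type (cf. [1]) gives a faster initial decay.

**Lemma 2** Let Assumptions 1 and 2 hold. There are numbers $v_0,v_1,\dots$ with $\sum_rv_r\le13m/\eta$ such that, whenever $k-s\ge rB$, every row and every column $p$ of $\Phi(k,s)$ satisfies $V(p)\le v_r$.

**Proof.** Let $p$ be a stochastic vector with $V(p)>0$, and put $a=p_{(1)}-1/m$. Then $V(p)=\sum_ip_i^2-1/m\le a$.

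Let $\ell$ be the number of entries exceeding $1/m+a/2$. We have $1\le\ell\le m-1$ and $\ell\le2/a$. The first $\ell$ gaps between the ordered entries add up to at least $a/2$, so their squares add up to at least $a^2/(4\ell)\ge a^3/8$. By Eq. (4),

$$V(p^+)\le V(p)-\frac\eta{16}V(p)^3 .$$

Unless $V(p^+)=0$, it follows that $V(p^+)^{-2}\ge V(p)^{-2}+\eta/8$. Thus $V\le\sqrt{8/(\eta r)}$ after $r\ge1$ windows of $B$ matrices.

A column of $\Phi(k,s)$ is obtained by applying $W(s),\dots,W(k-1)$ to a coordinate vector. A row is obtained by applying the transposes in reverse order. These also satisfy the hypotheses of Eq. (4), since reversing all edges preserves strong connectivity.

With $r_0=\lceil2m^2/\eta\rceil$, we may therefore take $v_0=1$ and

$$v_r=\sqrt{\frac8{\eta r}}\quad(1\le r\le r_0),\qquad v_r=v_{r_0}\Big(1-\frac\eta{2m^2}\Big)^{r-r_0}\quad(r>r_0).$$

The terms with $1\le r<r_0$ add up to at most $2\sqrt{8(r_0-1)/\eta}\le8m/\eta$. Since $v_{r_0}\le2/m$, the terms with $r\ge r_0$ add up to at most $4m/\eta$. Finally, $v_0\le m/\eta$. ∎

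### 3.2 The Network Constant

**Proposition 1** Let Assumptions 1 and 2 hold. We then have:

(a) $\sum_{l\ge0}\gamma_l\le26\,mB/\eta$.

(b) Suppose that $W(k)=W$ is fixed, symmetric and positive semidefinite, and is invariant under a transitive group of permutations of the agents. If its eigenvalues are $1=\mu_1>\mu_2\ge\dots\ge\mu_m$, then

$$\sum_{l\ge0}\gamma_l=\frac1m\sum_{j=2}^m\frac1{1-\mu_j}.$$

**Proof.** (a) Let $r=\lfloor l/(2B)\rfloor$. Write $\Phi(s+l,s)=\Phi_1\Phi_2$, where each factor is a product of at least $rB$ consecutive matrices. Double stochasticity gives

$$\Phi(s+l,s)-J=(\Phi_1-J)(\Phi_2-J).$$

By Lemma 2, the rows of the first factor and the columns of the second have norm at most $\sqrt{v_r}$. Hence $\gamma_l\le v_r$. Each value of $r$ occurs for $2B$ values of $l$, which proves the bound.

(b) The matrix $W^l-J$ is positive semidefinite and hence a Gram matrix. Its factorization norm therefore equals its largest diagonal entry. By transitivity, every diagonal entry equals $\frac1m\sum_{j\ge2}\mu_j^l$. Summing over $l$ completes the proof. ∎

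Part (b) shows that, on such networks, the sum is an average of the relaxation times $1/(1-\mu_j)$. A spectral gap argument uses the largest of them.

From now on, $C$ is any finite number with $C\ge\sum_l\gamma_l$, and

$$\lambda=2\alpha C,\qquad H=\frac{m^2B}{\eta}.$$

We may always take $C=26mB/\eta$, in which case $mC=26H$. Note also that $C\ge\gamma_0\ge1-1/m\ge1/2$.

## 4 Convergence of the Subgradient Method

### 4.1 Basic Relations

The next lemma bounds the subgradients of all agents by values of the total cost. The agents may evaluate their subgradients at different points.

**Lemma 3** *(Joint Subgradient Bound)* Let Assumption 3 hold. For $z\in\mathbb R^n$ and $t>0$, define

$$\omega(z,t)=\max_{\|x-z\|\le t}f(x)-f^* .$$

(a) For any points $x_i$ and any $u_i\in\partial D_i(x_i)$,

$$t\,N(u)\le2\,\omega(z,t)+\sum_{i=1}^m\big[u_i'(x_i-z)-D_i(x_i)\big].$$

(b) If every $f_i$ is bounded below, then

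$$t\,Z\le2\,\omega(x^*,t)+f^*-\sum_{i=1}^m\inf f_i .$$

**Proof.** (a) Let $\|v\|\le1$, and choose signs $\sigma_i$ with $\sigma_iu_i'v=|u_i'v|$. The subgradient inequality and the nonnegativity of $D_i$ give

$$D_i(x_i)+u_i'(z-x_i)+t|u_i'v|\le D_i(z+t\sigma_iv)\le D_i(z+tv)+D_i(z-tv).$$

The right-hand sides add up to at most $2\omega(z,t)$. Sum over $i$ and maximize over $v$.

(b) Now choose the signs so that $\sigma_i(g_i^*)'v=-|(g_i^*)'v|$. By the definition of $D_i$,

$$\inf f_i-f_i(x^*)+t|(g_i^*)'v|\le D_i(x^*+t\sigma_iv)\le D_i(x^*+tv)+D_i(x^*-tv).$$

Again sum over $i$ and maximize over $v$. ∎

For the iterates (2), define

$$u_i(h)=d_i(h)-g_i^*,\qquad e_i(h)=x^i(h)-y(h),$$

$$b(h)=N(u(h)),\qquad\delta(h)=N_*(e(h)),$$

$$D(h)=\sum_iD_i(x^i(h)),\qquad Q(h)=\sum_iu_i(h)'(x^i(h)-x^*)-D(h).$$

We have $D(h)\ge0$. Since $u_i(h)\in\partial D_i(x^i(h))$ and $D_i(x^*)=0$, we also have $Q(h)\ge0$. The initial disagreement is measured by

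$$\nu=\min_{z\in\mathbb R^n}N\big(x^1(0)-z,\dots,x^m(0)-z\big),$$

which is zero for a common starting point.

**Lemma 4** *(Basic Iterate Relations)* Let Assumptions 1–3 hold. We then have:

(a) For all $h\ge0$,

$$\delta(h)\le2\gamma_h\nu+2\alpha\sum_{s=0}^{h-1}\gamma_{h-1-s}\big(b(s)+Z\big).$$

(b) For all $h\ge0$,

$$D(h)+Q(h)\le\frac m{2\alpha}\Big(\|y(h)-x^*\|^2-\|y(h+1)-x^*\|^2\Big)+b(h)\delta(h)+\frac\lambda4\,b(h)^2 .$$

(c) For every agent $i$, every $k\ge1$, and any $w_j\in\partial D_j(\hat x^i(k))$, $j=1,\dots,m$,

$$f(\hat x^i(k))-f^*\le\frac1k\sum_{h=0}^{k-1}\big[D(h)+2N(w)\,\delta(h)\big].$$

**Proof.** (a) Applying $I-J$ to Eq. (3) gives

$$e(h)=\big(\Phi(h,0)-J\big)x(0)-\alpha\sum_{s=0}^{h-1}\big(\Phi(h,s+1)-J\big)d(s).$$

The first term is unchanged when a common vector is subtracted from all $x^i(0)$. The claim follows from Lemma 1, because $\pi/2\le2$ and $N(d(s))\le b(s)+Z$.

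(b) Since $\sum_ig_i^*=0$, we have $y(h+1)=y(h)-\frac\alpha m\sum_iu_i(h)$. Expanding the square gives

$$\sum_iu_i(h)'(y(h)-x^*)=\frac m{2\alpha}\Big(\|y(h)-x^*\|^2-\|y(h+1)-x^*\|^2\Big)+\frac\alpha{2m}\Big\|\sum_iu_i(h)\Big\|^2 .$$

Adding $\sum_iu_i(h)'e_i(h)$, which is at most $b(h)\delta(h)$, turns the left-hand side into $D(h)+Q(h)$. The last term is at most $\lambda b(h)^2/4$, by Eq. (1) and the relations $m\ge2$ and $C\ge1/2$.

(c) The subgradient inequality gives

$$D_j(\hat x^i(k))\le D_j(x^j(h))+w_j'\big(\hat x^i(k)-x^j(h)\big).$$

Sum over $j$ and average over $h$. The linear terms become the average of $\sum_jw_j'(e_i(h)-e_j(h))$. By Eq. (1), this sum is at most $2N(w)\delta(h)$. ∎

### 4.2 Error Estimates

Our first estimate uses a growth condition known from centralized optimization (see Grimmer [3]). We impose it only on the total cost.

**Assumption 4** *(Growth of the Total Cost)* There are $G,\beta\ge0$ such that

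$$\|g\|^2\le G^2+2\beta\big(f(x)-f^*\big)\qquad\text{for all }x\in\mathbb R^n\text{ and }g\in\partial f(x).$$

With $\beta=0$, this says that $f$ is $G$-Lipschitz. It holds with $G=0$ when $\nabla f$ is $\beta$-Lipschitz.

The assumption implies that, for any $z$ and $F=f(z)-f^*$,

$$\omega(z,t)\le F+t\sqrt{G^2+2\beta F}+\frac\beta2t^2 .\tag{5}$$

This is immediate when $\beta=0$. When $\beta>0$, let $\psi(s)=f(z+sv)-f^*$ for a unit vector $v$. The function $\psi$ is locally Lipschitz, and the absolute value of its derivative is at most $\sqrt{G^2+2\beta\psi}$ almost everywhere. Hence $\sqrt{G^2+\epsilon+2\beta\psi}$ is $\beta$-Lipschitz for every $\epsilon>0$. Letting $\epsilon\to0$ and squaring gives Eq. (5).

**Proposition 2** Let Assumptions 1–4 hold, and let the initial points be arbitrary. Let $R\ge\|y(0)-x^*\|$ and $Z_k=Z+\nu/(\alpha\sqrt k)$. For every agent $i$ and all $k\ge1$, we have:

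(a) If $\beta=0$, then for every $\alpha>0$,

$$f(\hat x^i(k))\le f^*+\frac{mR^2}{2\alpha k}+13\lambda G^2+6\lambda GZ_k .$$

If, in addition, every $f_i$ is bounded below, then $Z\le2G$.

(b) If $\beta\lambda\le1/40$, then

$$f(\hat x^i(k))\le f^*+\frac{mR^2}{\alpha k}+84\lambda G^2+12\lambda GZ_k+240\,\beta\lambda^2Z_k^2 .$$

Here $\lambda=2\alpha C$, and one may take $\lambda=52\,\alpha mB/\eta$.

**Proof.** Let $\bar D,\bar Q$ be the averages of $D(h),Q(h)$ over $0\le h<k$. Let $\bar b,\bar\delta$ be the root mean squares of $b(h),\delta(h)$ over the same range. Put $T=mR^2/(2\alpha k)$ and $F=f(\hat x^i(k))-f^*$.

Lemma 3(a) with $z=x^*$, together with Eq. (5), gives $t\,b(h)\le2Gt+\beta t^2+Q(h)$ for all $t>0$. Hence $b(h)\le2G+2\sqrt{\beta Q(h)}$, and by the triangle inequality,

$$\bar b\le2G+2\sqrt{\beta\bar Q}.\tag{6}$$

Convolution with $(\gamma_l)$ has operator norm at most $C$ on $\ell_2$, and $\sum_h\gamma_h^2\le C^2$. Lemma 4(a) therefore gives

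$$\bar\delta\le\lambda(\bar b+Z_k).\tag{7}$$

Averaging Lemma 4(b), and using the Cauchy–Schwarz inequality and Eq. (7), we obtain

$$\bar D+\bar Q\le T+\frac54\lambda\bar b^2+\lambda Z_k\bar b .\tag{8}$$

Let $w$ be as in Lemma 4(c). Apply Lemma 3(a) with $z$ and all $x_j$ equal to $\hat x^i(k)$. By Eq. (5),

$$t\,N(w)\le F+2t\sqrt{G^2+2\beta F}+\beta t^2\qquad\text{for all }t>0.$$

Thus $N(w)\le2\sqrt{G^2+2\beta F}+2\sqrt{\beta F}\le2G+5\sqrt{\beta F}$. Lemma 4(c) now gives

$$F\le\bar D+4G\bar\delta+10\,\bar\delta\sqrt{\beta F}.\tag{9}$$

(a) When $\beta=0$, Eq. (6) reads $\bar b\le2G$. By Eqs. (7)–(9),

$$F\le T+5\lambda G^2+2\lambda GZ_k+4\lambda G(2G+Z_k),$$

which is the stated bound. The inequality $Z\le2G$ follows from Lemma 3(b) by letting $t\to\infty$.

(b) Since $10\bar\delta\sqrt{\beta F}\le F/2+50\beta\bar\delta^2$, Eq. (9) gives

$$F\le2\bar D+8G\bar\delta+100\beta\bar\delta^2 .$$

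By Eq. (7) and the condition $\beta\lambda\le1/40$,

$$8G\bar\delta\le\lambda\big(8G^2+2\bar b^2+8GZ_k\big),\qquad100\beta\bar\delta^2\le5\lambda\bar b^2+200\beta\lambda^2Z_k^2 .$$

Combining these relations with Eq. (8), we find

$$F\le2T-2\bar Q+\frac{19}2\lambda\bar b^2+2\lambda Z_k\bar b+8\lambda G^2+8\lambda GZ_k+200\beta\lambda^2Z_k^2 .$$

Equation (6) implies $\bar b^2\le8G^2+8\beta\bar Q$, and so

$$\frac{19}2\lambda\bar b^2\le76\lambda G^2+\frac{19}{10}\bar Q.$$

It also implies

$$2\lambda Z_k\bar b\le4\lambda GZ_k+\frac1{10}\bar Q+40\beta\lambda^2Z_k^2 .$$

After substitution, the terms in $\bar Q$ cancel and the stated bound remains. ∎

We record three consequences of part (a).

*Individually Lipschitz costs.* Suppose that each $f_i$ is $L$-Lipschitz and that $\|x^i(0)\|\le\alpha L$, as in [10]. Then we may take $G=mL$, and $Z_k\le2mL$. Taking $x^*$ to be the minimizer nearest to $y(0)$, we obtain the transient term of [10] with an error level of at most $1300\,\alpha L^2m^3B/\eta$ at every agent.

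*Costs bounded below.* Suppose that $f$ is $G$-Lipschitz, the costs are bounded below, and the starting point is common. Then

$$f(\hat x^i(k))\le f^*+\frac{mR^2}{2\alpha k}+50\,\alpha CG^2 .$$

For $G,R>0$, take $C=26mB/\eta$ and $\alpha=\frac R{10G}\sqrt{m/(Ck)}$. This gives

$$f(\hat x^i(k))\le f^*+51\,GR\sqrt{H/k}.\tag{10}$$

An error $GR/\kappa$ is thus reached in $O(H\kappa^2)$ slots. If the costs are also $L$-Lipschitz and $\theta=mL/G$, the earlier estimates for iteration (2) require order $H\theta^2\kappa^2$ slots. The guarantee of Kovalev *et al.* [5], with the contraction rate in Eq. (4), is $O(\theta^2\kappa^2+H\theta\kappa)$. Ours is smaller in order when $\kappa\ll\theta$. For higher accuracies we claim no advantage over [5].

*Removing a large imbalance.* When $f$ is $G$-Lipschitz with $G>0$ but the costs are not bounded below, one preliminary averaging phase suffices. Each agent picks $g_i\in\partial f_i(x^i(0))$, and the agents compute $s=\Phi(l,0)g$. Agent $i$ then replaces $f_i(x)$ by $f_i(x)-(g_i-s_i)'x$, which leaves $f$ unchanged.

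The new imbalance is $N(g^*-g+s)$. Lemma 3(a), with $t\to\infty$, gives $N(g^*-g)\le2G$. With $L_0=\max_i\|g_i\|$, Eq. (4) gives

$$N(s)\le\Big\|\sum_ig_i\Big\|+mL_0\Big(1-\frac\eta{2m^2}\Big)^{\lfloor l/B\rfloor/2}.$$

By Eq. (1), the first term is at most $N(g-g^*)\le2G$. Hence the imbalance is at most $5G$ after $l=O\big(H\log(2+mL_0/G)\big)$ slots.

We now drop Assumption 4. The same lemmas keep the iterates in a fixed ball for the whole horizon, so only the values of $f$ on that ball are needed.

**Proposition 3** Let Assumptions 1–3 hold, with arbitrary convex costs $f_i:\mathbb R^n\to\mathbb R$. Let the agents start at a common point within distance $R>0$ of $x^*$.

(a) Choose $G>0$ with $\omega(x^*,3R)\le GR$, and choose $\Gamma\ge4G+Z$. Fix $k\ge mC\Gamma/G$, and let

$$\alpha=\frac R7\sqrt{\frac m{CG\Gamma k}}.$$

Then, for every agent $i$,

$$f(\hat x^i(k))\le f^*+8R\sqrt{\frac{mCG\Gamma}k}.$$

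(b) Suppose that the costs are nonnegative and that $f(x)\le\bar F$ whenever $\|x-x^*\|\le3R$, where $\bar F>0$. Then $G=\bar F/R$ and $\Gamma=5G$ are admissible in part (a). For $k\ge5mC$ and the corresponding stepsize,

$$f(\hat x^i(k))\le f^*+18\,\bar F\sqrt{\frac{mC}k}.$$

**Proof.** (a) Put $E=R\sqrt{mCG\Gamma/k}$ and $T=mR^2/(2\alpha k)$. The choices of $\alpha$ and $k$ give

$$T=\frac72E,\qquad\lambda G\Gamma=\frac27E,\qquad\lambda\Gamma\le\frac R2 .$$

We prove by induction that, for $0\le h<k$,

$$\delta(h)\le\lambda\Gamma,\qquad\|y(h)-x^*\|\le2R,\qquad b(h)\le4G.\tag{11}$$

Assume Eq. (11) at all times $s<h$. Since $\nu=0$, Lemma 4(a) gives $\delta(h)\le\lambda(4G+Z)\le\lambda\Gamma$.

For $s<h$, we have $b(s)\delta(s)+\lambda b(s)^2/4\le5\lambda G\Gamma$. Summing Lemma 4(b), whose left-hand side is nonnegative, gives

$$\|y(h)-x^*\|^2\le R^2\Big(1+\frac{5\lambda G\Gamma}T\Big)\le4R^2 .$$

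The ball of radius $R$ around $y(h)$ therefore lies within distance $3R$ of $x^*$. Lemma 3(a), with $z=y(h)$ and $t=R$, gives

$$R\,b(h)\le2GR+b(h)\delta(h)\le2GR+\frac R2\,b(h).$$

Hence $b(h)\le4G$, and the induction is complete.

By Eqs. (1) and (11), we have $\|\hat x^i(k)-x^*\|\le5R/2$. Apply Lemma 3(a) with $t=R/2$ and with $z$ and all $x_j$ equal to $\hat x^i(k)$. It shows that the family $w$ in Lemma 4(c) satisfies $N(w)\le4G$. Parts (b) and (c) of Lemma 4 now give

$$f(\hat x^i(k))-f^*\le T+5\lambda G\Gamma+8\lambda G\Gamma=\Big(\frac72+\frac{26}7\Big)E\le8E .$$

(b) Since $f^*\ge0$, we have $\omega(x^*,3R)\le\bar F=GR$. Lemma 3(b) with $t=3R$ gives $3RZ\le2(\bar F-f^*)+f^*\le2\bar F$. Thus $Z\le G$, and $\Gamma=5G$ is admissible. The bound follows because $8\sqrt5\le18$. ∎

To see how much part (b) can save, take $n=m$, $x^*=0$ and $f_i(x)=\max\{x_i-R/2,\,0\}$. Each cost has Lipschitz constant $L=1$ on the ball of radius $R$ around $x^*$, so estimates based on $L$ use the scale $mLR=mR$. However, $f(x)\le\|x\|^2/(2R)$, and we may take $\bar F=9R/2$. The two iteration counts differ by a factor of order $m^2$.

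### 4.3 Sharpness of the Estimates

Let $\mathcal L$ be the Laplacian of the path on $m$ nodes. Consider the weights

$$W(k)=I-\eta\mathcal L\quad\text{if }B\text{ divides }k,\qquad W(k)=I\quad\text{otherwise}.\tag{12}$$

A similar network is used for averaging in [8]. For $\eta\le1/3$, these weights satisfy Assumptions 1 and 2. For $\eta\le1/m$, they also satisfy the network hypotheses of Proposition 3 in [10].

**Proposition 4** Let $m\ge4$ be even, let $\eta\le1/3$, and let $k\ge H$. Consider iteration (2) with the weights (12), in dimension $n=1$, with all agents starting at $0$.

(a) Let $G,\beta,Z\ge0$, and let $\alpha>0$ satisfy $\alpha\beta\le m/H$. There are costs with minimizer $0$ and imbalance $Z$, satisfying Assumption 4, such that

$$\max_if(\hat x^i(k))-f^*\ge G\rho+\frac\beta2\rho^2,\qquad\rho=\frac{\alpha ZmB}{100\,\eta}.$$

(b) Let $G,R,\alpha>0$. There are nonnegative costs, each $(G/m)$-Lipschitz, whose sum has a minimizer in $[-R,R]$ and satisfies

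$$\max_if(\hat x^i(k))-f^*\ge\frac{GR}{60}\sqrt{\frac Hk}.$$

**Proof.** (a) Let $c_i=\cos\big(\pi(i-\tfrac12)/m\big)$, and let $\sigma_i$ be the sign of $c_i$. Then $\sum_i\sigma_i=0$ and $\mathcal Lc=\mu c$, where $\mu=4\sin^2(\pi/(2m))\le\pi^2/m^2$. Define

$$f_i(x)=\frac1m\Big(G|x|+\frac\beta2x^2+\sigma_i(G+Z)x\Big).$$

The sum $f(x)=G|x|+\beta x^2/2$ satisfies Assumption 4. The subgradients $g_i^*=\sigma_iZ/m$ at $0$ add up to zero and have imbalance $Z$.

Put $q(h)=-\sum_ic_ix^i(h)\big/\sum_i|c_i|$. For every choice of subgradients,

$$c_id_i(h)\ge\frac1m\big(Z|c_i|+\beta c_ix^i(h)\big).$$

Consequently,

$$q(h+1)\ge(1-\epsilon_h)\,q(h)+\frac{\alpha Z}m,\qquad q(0)=0,$$

where $\epsilon_h=\alpha\beta/m+\eta\mu$ if $B$ divides $h$, and $\epsilon_h=\alpha\beta/m$ otherwise. Since $H\ge48$, all factors $1-\epsilon_h$ lie in $(0,1]$. A product of $l\le H/40$ consecutive factors is at least

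$$1-\frac lH-\Big(\frac lB+1\Big)\frac{\eta\pi^2}{m^2}\ge1-\frac{1+\pi^2}{40}-\frac{\pi^2}{48}>\frac12 .$$

Unrolling the recursion shows that $q(h)\ge0$ for all $h$, and that $q(h)\ge\alpha ZH/(80m)$ for $h>H/40$.

At least four fifths of the indices $0\le h<k$ exceed $H/40$. The average of $q(h)$ over $0\le h<k$ is therefore at least $\alpha ZH/(100m)=\rho$. Hence $|\hat x^i(k)|\ge\rho$ for some $i$, which proves the claim.

(b) We use two problems. For the first, choose $A>\alpha kG/m$ and let

$$f_i(x)=\frac G{3m}\big(|x|+2\max\{\sigma_ix+A,\,0\}\big).$$

The iterates stay in $(-A,A)$ up to time $k$. On this interval, the costs agree up to constants with those of part (a) for the parameters $(G/3,\,0,\,G/3)$. The error is thus at least $\alpha G^2H/(900m)$.

For the second problem, let $f_i(x)=\frac am|x-R|$ with $a=\min\{G,\,mR/(2\alpha k)\}$. All agents move together and stay in $[0,R/2]$ up to time $k$. The error is at least $\min\{GR/2,\,mR^2/(4\alpha k)\}$.

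The geometric mean of $\alpha G^2H/(900m)$ and $mR^2/(4\alpha k)$ is $\frac{GR}{60}\sqrt{H/k}$, which is less than $GR/2$. One of the two problems therefore gives the stated error. ∎

In the parameter range of Proposition 4, part (b) matches Eq. (10) up to an absolute constant. Part (a) shows that the error levels in Proposition 2, with $C=26mB/\eta$, have the right order whenever $Z\ge G$. In particular, the choice $\beta=0$ and $G=Z=mL/3$ gives $L$-Lipschitz costs. The worst-case error level for such costs in the setting of [10] is therefore $\Theta(\alpha L^2m^3B/\eta)$.

## 5 Conclusions

For doubly stochastic, jointly connected networks, we bounded the error of the constant-stepsize distributed subgradient method in terms of the growth of the total cost and the imbalance at an optimum. When the total is Lipschitz and the costs are bounded below, its Lipschitz constant also controls the imbalance. With a common start and a stepsize chosen for a sufficiently long horizon, the analysis covers all real-valued convex costs whose sum has a minimizer.

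Several questions remain:

- Our lower bounds concern the worst network with given $m$, $B$ and $\eta$. On a particular well-connected network with $G$ close to $mL$, a spectral gap estimate can be smaller than ours. A sharp formula for each network, involving both $G$ and $L$, is not given here.
- We have not determined the limiting error level when $Z$ is much smaller than $G$.
- The stepsize in Proposition 3 requires bounds on the problem and network parameters. It would be useful to obtain the same guarantee from a rule based on locally observed quantities.
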